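# What Learning Can Guarantee in Noise-Free Learning-Based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (LBMPC) obtains safety from a nominal linear model with an error bound, and learns the error to improve performance. This paper asks how much improvement can be promised in advance. The state is measured, there is no noise, the error is any continuous function of state and input with values in a known polytope, and the constraints are sufficiently large dilations of suitable polytopes. For stabilizable nominal models and a class of convex costs that includes the nonnegative quadratics, we find the exact worst-case average cost of the best safe controller. For a controllable nominal model it is the steady-state cost of the worst constant disturbance, and one modified LBMPC is optimal among safe controllers on every plant, without an excitation assumption or a Lipschitz bound. If the error can drive an uncontrollable mode, it is the cost of the worst disturbance sequence known in advance. We also classify output regulation for controllable models with zero in the relative interior of the error polytope. Convergence can be guaranteed if and only if a classical feedforward decoupling problem is solvable. If only the steady-state equations are solvable, the average output error can still be driven to zero, but on Lipschitz plants the optimal worst-case number of output bursts in $T$ steps has order $T/\log T$.

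## 1 Introduction

Robust control tells the designer beforehand what performance to expect. Learning is added in the hope of doing better, but it rarely comes with a comparable promise. The LBMPC of Aswani, Gonzalez, Sastry and Tomlin [1] shows the gap clearly. Its safety theorem needs only a linear model and a polytope containing the modeling error. Its convergence theorems also need sufficient excitation, whose design is left open, and they do not bound the closed-loop cost.

This paper asks what performance follows from the safety assumptions and continuity alone. The class of plants is large. The error may be arbitrarily steep, reverse the local effect of the input, or create unstable modes that cannot be stabilized locally.

The main insight is that a continuous modeling error is never worse than a disturbance sequence known in advance. Given enough control authority, it is no worse than a known constant. We obtain three results for noise-free systems with measured state. Each assumes sufficiently wide constraints, in the sense of Sect. 4.3. For the first two we also give explicit sufficient conditions on the nominal model.

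First, for a controllable nominal model, one safe controller attains on every plant the best average cost available to any safe controller (Theorem 2). Second, for a stabilizable nominal model and a convex cost that attains its minimum on affine subspaces, we determine the minimax average cost exactly (Theorem 3 and Corollary 1). Third, for a controllable nominal model with zero in the relative interior of the error polytope, output regulation has exactly three regimes (Theorems 4 and 5).

| Nominal linear problem | Number of times $n<T$ at which the output exceeds a small threshold (best controller, worst Lipschitz plant) |
|---|---|
| Stable feedforward decoupling is solvable | bounded |
| Only the steady-state equations are solvable | order $T/\log T$ |
| Neither is solvable | order $T$ |

The lower bounds apply to every safe controller, whatever its memory or computing power. The middle regime already contains a chain of two unit delays.

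The closest positive results assume more about the plant. Prajapat et al. [2] obtain safe, near-optimal control without resets, given a kernel norm bound and controllability of every plausible model. Sukhija et al. [3] bound average-cost regret under a kernel assumption and Gaussian noise, without hard state constraints. Ho et al. [4] bound the number of mistakes when every model in a compactly parametrized class has a robust controller, and Calliess [5] proves tracking guarantees for feedback-linearizable plants. These works allow noise, which we do not. On the other hand, we assume no structure, controllability or stabilizability for the true plant. Offset-free MPC typically assumes that the closed loop settles [6] or that the mismatch is sufficiently small [7].

Among negative results, Xie and Guo [8] find the largest Lipschitz uncertainty that scalar feedback can stabilize. Bin et al. [9] rule out regulation that is robust to all small continuous perturbations, for smooth finite-dimensional regulators. Saligrama [10] shows that safety for a whole class can force linear regret against a controller that need only be safe for the true plant. For this reason, our optimality statements compare controllers that are safe for the whole class. Bursting is a known defect of particular adaptive laws [11], whereas here it is a property of the problem.

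Section 2 fixes the model and Section 3 constructs the controller. Sections 4 and 5 treat average cost and regulation, and Section 6 gives examples.

## 2 Preliminaries

This section introduces the notation and the model, and it identifies the inputs that a safe controller can use.

### 2.1 Mathematical Notation

Polytopes are compact and convex, $\|\cdot\|$ is the Euclidean norm, $\mathbb I$ is the identity, and $a_+=\max\{a,0\}$. The letter $c$ denotes a positive constant that may change between occurrences. We often use the *packing bound*: for $r\le1$, a bounded subset of $\mathbb R^d$ contains at most $cr^{-d}$ points with mutual distances above $r$.

### 2.2 Model

Let $x\in\mathbb R^p$, $u\in\mathbb R^m$, $z=(x,u)$ and $M=[A\ B]$. As in [1], the plant is

$$x_{n+1}=Mz_n+g(z_n). \tag{1}$$

The polytopes $\mathcal X,\mathcal U$ constrain the state and input, and $x_0\in\mathcal X$ is fixed. The unknown $g$ belongs to the set $\mathcal G$ of all continuous maps from $\mathcal X\times\mathcal U$ into a known polytope $\mathcal W$.

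A *controller* $\pi$ is a sequence of Borel maps $(x_0,\dots,x_n)\mapsto u_n$. It is *safe* if $z_n\in\mathcal X\times\mathcal U$ for all $n$ and all $g\in\mathcal G$. The stage cost $\ell\ge0$ is continuous, with maximum $\bar\ell$ on $\mathcal X\times\mathcal U$. Define

$$J(\pi,g)=\limsup_{T\to\infty}\frac1T\sum_{n<T}\ell(z_n),\qquad J^*=\inf_{\pi\text{ safe}}\ \sup_{g\in\mathcal G}J(\pi,g).$$

### 2.3 Safe Inputs

Define the polytope

$$\mathcal Z=\{z\in\mathcal X\times\mathcal U: Mz+w\in\mathcal X\text{ for all }w\in\mathcal W\},$$

and let $\mathcal U(x)=\{u:(x,u)\in\mathcal Z\}$. LBMPC never relaxes its constraints in response to data. For the class $\mathcal G$, no safe controller can relax $\mathcal Z$.

**Lemma 1.** *A controller is safe if and only if $z_n\in\mathcal Z$ for all $n$ and all $g\in\mathcal G$.*

*Proof.* Sufficiency is clear. Suppose a safe controller first leaves $\mathcal Z$ at time $n$ under $g$. Then $z_n$ differs from $z_0,\dots,z_{n-1}$, and $Mz_n+w\notin\mathcal X$ for some $w\in\mathcal W$. Take a continuous function $b$ with values in $[0,1]$ that equals one at $z_n$ and zero at the earlier points. The plant $(1-b)g+bw\in\mathcal G$ produces the same $z_0,\dots,z_n$ and then violates the constraints. ∎

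Sections 3 and 4 use the following standard condition. If it is arranged by shrinking $\mathcal X$, then optimality refers to the smaller set.

**Assumption 1.** $\mathcal U(x)\ne\emptyset$ for every $x\in\mathcal X$.

## 3 Learning-Based MPC

This section constructs a controller $\pi^*$ from $A,B,\mathcal W,\mathcal X,\mathcal U$ and $\ell$. As in [1], safety comes from the nominal model and prediction from a learned model, called the oracle. The differences are the constraint $\mathcal Z$, an exploration bonus, and a horizon selected from data.

### 3.1 Construction of an Oracle

At time $t\ge1$, the values $Y_j=x_{j+1}-Mz_j=g(z_j)$ are known for $j<t$. Put

$$d_t(z)=\min_{j<t}\|z-z_j\|,$$

$$\omega_t(r)=\inf\{a+br:\ a,b\ge0,\ \|Y_i-Y_j\|\le a+b\|z_i-z_j\|\text{ for all }i,j<t\},$$

$$\mathcal O_t(z)=\operatorname{proj}_{\mathcal W}\Big(\min_{j<t}\big[Y_j+\omega_t(\|z-z_j\|)\mathbf 1\big]\Big),$$

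where the last minimum is componentwise. This is McShane's extension [12] with an empirical modulus of continuity, and it is close to the estimator of [5]. For the analysis, define $\omega$ like $\omega_t$, but using the values of $g$ at all pairs of points of $\mathcal X\times\mathcal U$.

**Lemma 2.** *We have $\omega(r)\to0$ as $r\to0$, and $\omega(r)\le Lr$ if $g$ is $L$-Lipschitz. The oracle takes values in $\mathcal W$, and*

$$\|\mathcal O_t(z)-\mathcal O_t(z')\|\le\sqrt p\,\omega(\|z-z'\|),\qquad \|\mathcal O_t(z)-g(z)\|\le(1+\sqrt p)\,\omega(d_t(z)).$$

*Proof.* Since $g$ is bounded and uniformly continuous, every $a>0$ is allowed in the definition of $\omega$ for some $b$. If $g$ is $L$-Lipschitz, then $(a,b)=(0,L)$ is allowed. The function $\omega_t\le\omega$ is nonnegative, nondecreasing and concave, hence subadditive. Thus each component of the minimum has modulus $\omega_t$, and the projection is nonexpansive. This gives the first inequality. Because $\|Y_i-Y_j\|\le\omega_t(\|z_i-z_j\|)$ and $\omega_t(0)=0$, we have $\mathcal O_t(z_j)=Y_j$. Comparison with the nearest data point gives the second inequality. ∎

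### 3.2 Safety and Performance

For positive integers $N,k$, define

$$V_N^{t,k}(x)=\min\sum_{i<N}\big[\ell(\tilde z_i)-k\,d_t(\tilde z_i)\big] \tag{2}$$

subject to

$$\tilde x_0=x,\qquad \tilde z_i\in\mathcal Z,\qquad \tilde x_{i+1}=M\tilde z_i+\mathcal O_t(\tilde z_i).$$

Let $V_N^g(x)$ be the same minimum with $g$ in place of $\mathcal O_t$ and no bonus. Values with horizon zero are zero. Optimism of this kind is used for deterministic systems in [13, 14]. Here a suitable weight $k$ is unknown, so we choose it together with the horizon.

The controller $\pi^*$ applies any $u_0\in\mathcal U(x_0)$ and then runs consecutive blocks. Let $b_{N,k}$ count the earlier blocks that used the pair $(N,k)$ and failed. A block starting at time $t$ proceeds as follows, with ties broken lexicographically.

1. Call $(N,k)$ *admissible* if $N^3k^2(b_{N,k}+1)\le\sqrt t$. Choose an admissible pair minimizing $(V_N^{t,k}(x_t)+1)/N$. If there is none, use $(1,1)$.
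2. At each time $n=t,\dots,t+N-1$, apply the first input of a minimizer for $V^{t,k}_{t+N-n}(x_n)$.
3. Declare the block *failed* if the sum of its realized costs $\ell(z_n)$ exceeds $V_N^{t,k}(x_t)+1$.

**Theorem 1.** *Under Assumption 1, $\pi^*$ is well defined and safe. For every $g\in\mathcal G$ and $N\ge1$ there is $t_N\ge1$ such that, for all $t\ge t_N$ and $T\ge1$,*

$$\sum_{n<T}\ell(z_n)\le\frac TN\Big(\sup_{n\ge t}V_N^g(x_n)+2\Big)+\bar\ell\,\big(2t+4\sqrt T\big). \tag{3}$$

*If $g$ and $\ell$ are $L$-Lipschitz, then $t_N\le c^N$, where $c>1$ depends only on $L$ and the nominal data.*

*Proof.* Problem (2) is feasible on $\mathcal X$ because $\mathcal O_t$ takes values in $\mathcal W$. Every applied pair lies in $\mathcal Z$, which gives safety.

The nonempty parallel sections of a polytope vary Lipschitz continuously in the Hausdorff metric [15]. This applies to $\mathcal U(x)$. Lemma 2 and induction on the Bellman recursion then show that $V_i^g$ is continuous and that, for fixed $i,k$, the functions $V_i^{t,k}$ have a modulus of continuity independent of $t$. In the Lipschitz case their Lipschitz constants are at most $c^i$ and $kc^i$, respectively.

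*Each pair fails finitely often.* Within a block, put $i_n=t+N-n-1$. The Bellman recursion telescopes to

$$\sum_n\ell(z_n)-V_N^{t,k}(x_t)=\sum_n\Big[kd_t(z_n)+V_{i_n}^{t,k}\big(Mz_n+g(z_n)\big)-V_{i_n}^{t,k}\big(Mz_n+\mathcal O_t(z_n)\big)\Big].$$

By Lemma 2 there is $r_{N,k}>0$, independent of $t$, such that a summand on the right is at most $1/N$ whenever $d_t(z_n)\le r_{N,k}$. A failed block therefore contains a point farther than $r_{N,k}$ from all points of earlier blocks. The packing bound limits $b_{N,k}$, so each pair is admissible from some time onward. In the Lipschitz case we may take $r_{N,k}=1/(kc^N)$.

*A large weight is optimistic.* For each $N$ there is $k_N$ such that, for all $t$, all $i<N$ and all $z\in\mathcal Z$,

$$V_i^g\big(Mz+\mathcal O_t(z)\big)-V_i^g\big(Mz+g(z)\big)\le 1/N+k_Nd_t(z).$$

Indeed, the left side is at most $1/N$ when $d_t(z)$ is small, and at most $N\bar\ell$ always. Inserting an optimal input for $V_i^g$ into the recursion for $V_i^{t,k_N}$ gives $V_i^{t,k_N}\le V_i^g+i/N$ for $i\le N$, by induction. Let $t_N$ be a time from which $(N,k_N)$ is always admissible. In the Lipschitz case $k_N\le c^N$, and hence $t_N\le c^N$ with a larger $c$.

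*Summation.* Blocks starting before $t$ end by time $2t$. A block cut off by $T$ has length at most $\sqrt T$. Consider the failed blocks that start in $[t,T)$ and use a given pair $(N',k')$. Admissibility at the last of them bounds their total length by $\sqrt T/(N'k')^2$. The sum over all pairs is below $3\sqrt T$. Every remaining block starts at some time $s\ge t$ and does not fail. By the selection rule, its average cost is at most

$$\big(V_N^{s,k_N}(x_s)+1\big)/N\le\big(V_N^g(x_s)+2\big)/N.$$

Adding these contributions proves (3). ∎

## 4 The Value of Learning

Theorem 1 bounds the cost in terms of the unknown plant. This section replaces that bound by quantities that depend only on the nominal model, and proves matching lower bounds.

### 4.1 From Previewed Disturbances to Modeling Error

For $\mathbf w=(w_0,\dots,w_{N-1})\in\mathcal W^N$, a *$\mathbf w$-path* is a sequence $z_0,\dots,z_{N-1}\in\mathcal Z$ with $x_{i+1}=Mz_i+w_i$. It may start at any state, and it ends at $x_N$. Infinite paths are defined likewise.

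**Lemma 3.** *Let $\Gamma(\mathbf w)\subseteq\mathcal Z^N$ be nonempty and convex for each $\mathbf w\in\mathcal W^N$, and let $\Gamma$ have closed graph. For every $g\in\mathcal G$ there is a sequence satisfying*

$$(z_0,\dots,z_{N-1})\in\Gamma\big(g(z_0),\dots,g(z_{N-1})\big).$$

*Proof.* The right side defines a correspondence from the compact convex set $\mathcal Z^N$ to itself, with closed graph and nonempty convex values. It has a fixed point by Kakutani's theorem [16]. ∎

If $\Gamma(\mathbf w)$ consists of $\mathbf w$-paths, the fixed point is a trajectory of (1). Fixed-point arguments are classical in nonlinear controllability [17]. Here they also carry constraints and cost bounds.

Fix $N_0\ge1$. Let $\Omega$ be the set of states $x^*$ such that, for every $x\in\mathcal X$ and $\mathbf w\in\mathcal W^{N_0}$, some $\mathbf w$-path leads from $x$ to $x^*$. As an intersection of compact convex sets, $\Omega$ is compact and convex. Applying Lemma 3 to the paths from $x$ to $x^*$ gives the following property.

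**(R)** Every plant in $\mathcal G$ can be steered within $\mathcal Z$ from any state in $\mathcal X$ to any state in $\Omega$ in $N_0$ steps.

**Theorem 2.** *Suppose Assumption 1 holds and $x_0\in\Omega$. Then $J(\pi^*,g)\le J(\pi,g)$ for every $g\in\mathcal G$ and every safe controller $\pi$, including one designed for that $g$.*

*Proof.* By (R), $V_N^g(x)\le N_0\bar\ell+V_N^g(x_0)$ on $\mathcal X$. So (3) gives $J(\pi^*,g)\le\liminf_N V_N^g(x_0)/N$. By Lemma 1, every safe controller pays at least $V_N^g(x_0)$ in its first $N$ steps. ∎

### 4.2 Worst-Case Average Cost

Let $\ell$ be convex. The steady states for a constant disturbance $w$ form the set

$$\mathcal S(w)=\{z\in\mathcal Z:x=Mz+w\}.$$

It is nonempty, since it contains the limit points of the time averages of any infinite path with constant disturbance $w$. Let $q_N(\mathbf w)$ be the least total cost of a $\mathbf w$-path with free initial state. By compactness, $q_N$ is lower semicontinuous. Define

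$$J_{\rm ss}=\sup_{w\in\mathcal W}\ \min_{z\in\mathcal S(w)}\ell(z),\qquad J_{\rm pre}=\sup_{N\ge1}\ \sup_{\mathbf w\in\mathcal W^N}\frac{q_N(\mathbf w)}N .$$

These are the costs of the worst constant disturbance and the worst previewed disturbance. By convexity, $J_{\rm ss}$ is computed by one convex program for each vertex of $\mathcal W$.

Let $\mathcal R$ be the reachable subspace of $(A,B)$. Let $\Pi$ be the quotient map onto $\mathbb R^p/\mathcal R$, and $\bar A$ the map induced by $A$. We say that *the error drives an uncontrollable mode* if $\Pi\mathcal W$ has more than one point.

The *interior condition* holds if there are $N_1$ and $r>0$ with the following property. For every $x\in\mathcal X$ and every infinite $\mathbf w$, some $\mathbf w$-path from $x$ has the ball of radius $r$ about $z_n$ inside $\mathcal Z$ for all $n\ge N_1$.

**Theorem 3.** *Let Assumption 1 hold and let $\ell$ be convex.*

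*(a) $J^*\ge J_{\rm ss}$.*

*(b) Suppose each $\mathcal S(w)$ contains a point with $x\in\Omega$ and $\ell(z)\le J_{\rm ss}$. Then $J(\pi^*,g)\le J_{\rm ss}$ for all $g\in\mathcal G$. If $g$ and $\ell$ are $L$-Lipschitz, then, uniformly in $g$,*

$$\sum_{n<T}\ell(z_n)\le TJ_{\rm ss}+O(T/\log T).$$

*(c) If $(A,B)$ is stabilizable and the interior condition holds, then $J(\pi^*,g)\le J_{\rm pre}$ for all $g\in\mathcal G$.*

*(d) If $(A,B)$ is stabilizable and the error drives an uncontrollable mode, then $J^*\ge J_{\rm pre}$.*

*Proof.* (a) Take $g\equiv w$. By Lemma 1, all limit points of the time averages of $z_n$ lie in $\mathcal S(w)$. Jensen's inequality gives the claim.

(b) Apply Lemma 3 with $N=1$ and

$$\Gamma(w)=\{z\in\mathcal S(w):x\in\Omega,\ \ell(z)\le J_{\rm ss}\}.$$

It gives a steady state of the true plant, with state in $\Omega$ and cost at most $J_{\rm ss}$. Steering there by (R) and remaining there shows that

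$$V_N^g(x)\le N_0\bar\ell+NJ_{\rm ss}. \tag{4}$$

Insert this in (3), and let $T$ and then $N$ tend to infinity. In the Lipschitz case take $N=\lfloor\log T/(2\log c)\rfloor$, with $c$ from Theorem 1, so that $t_N\le\sqrt T$.

(c) Choose $K$ with $A+BK$ Schur stable. Fix $\varepsilon\in(0,1)$, $x\in\mathcal X$ and $\mathbf w\in\mathcal W^N$. Let $z'$ attain $q_N(\mathbf w)$, and let $z^\circ$ be a path from $x$ given by the interior condition. Put $\theta_n=\min\{1-\varepsilon,\tau(n-N_1)_+\}$ and

$$z_n=(1-\theta_n)z_n^\circ+\theta_nz_n'+(v_n,Kv_n),$$

$$v_0=0,\qquad v_{n+1}=(A+BK)v_n-(\theta_{n+1}-\theta_n)(x'_{n+1}-x^\circ_{n+1}).$$

This sequence starts at $x$ and satisfies $x_{n+1}=Mz_n+w_n$. The correction $(v_n,Kv_n)$ vanishes for $n\le N_1$ and always has norm at most $c\tau$. Choose $\tau>0$ with $c\tau\le\varepsilon r$. Then $z_n$ is a convex combination of $z_n'$ and the point $z_n^\circ+(v_n,Kv_n)/(1-\theta_n)\in\mathcal Z$.

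We have thus built a $\mathbf w$-path from $x$ with cost at most $N(J_{\rm pre}+\varepsilon\bar\ell)+c_\varepsilon$, where $c_\varepsilon$ is independent of $N,x,\mathbf w$. Lemma 3, applied to all paths from $x$ that meet this bound, shows that $V_N^g(x)$ meets it too. Now use (3), and let $N\to\infty$ and $\varepsilon\to0$.

(d) We use the uncontrollable mode as a clock. Fix a number $J'<J_{\rm pre}$. For some $N$, the set $\{q_N>NJ'\}$ is nonempty and relatively open in $\mathcal W^N$. Since $\bar A$ is Schur stable, each $\mathbf w\in\mathcal W^N$ determines a unique periodic solution $a_0,\dots,a_{N-1}$ of

$$a_{i+1}=\bar Aa_i+\Pi w_i,$$

with indices modulo $N$. This solution is affine in $\mathbf w$.

For $i\ne j$, the function $a_i-a_j$ does not vanish identically on $\mathcal W^N$. Otherwise a cyclic shift would give $a_{i+1}\equiv a_{j+1}$, and hence $\Pi w_i\equiv\Pi w_j$. Constant sequences show that $a_i-\Pi x_0$ does not vanish identically either. We can therefore choose $\mathbf w$ such that $q_N(\mathbf w)>NJ'$ and the points $\Pi x_0,a_0,\dots,a_{N-1}$ are distinct.

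Put $\bar x_0=\Pi x_0$ and $\bar x_{n+1}=\bar A\bar x_n+\Pi w_n'$. Here we choose $w'_n\in\mathcal W$ within $1/(n+1)$ of $w_{n\bmod N}$, so that $\bar x_{n+1}$ differs from all $a_i$ and all earlier $\bar x_j$. This is possible because $\mathcal W$ is convex and $\Pi\mathcal W$ is not a point. Then $\bar x_n-a_{n\bmod N}\to0$. So the assignment $\bar x_n\mapsto w_n'$, $a_i\mapsto w_i$ is continuous on a compact set. Extend it by Tietze's theorem and project onto $\mathcal W$ to obtain a continuous map $\gamma$.

For $g(x,u)=\gamma(\Pi x)$, every safe controller experiences $g(z_n)=w'_n$. By Lemma 1 and lower semicontinuity, every sufficiently late period costs more than $NJ'$. Hence $J^*\ge J'$. ∎

### 4.3 Wide Constraints

Fix a stabilizable pair $(A,B)$, together with $\mathcal W$ and $x_0$. Choose $K$ and a polytope $\mathcal X_0$, with zero in its interior, such that $(A+BK)\mathcal X_0\subseteq\rho\mathcal X_0$ for some $\rho<1$. A close polytopic approximation of a Lyapunov ellipsoid will do. Let $\mathcal U_0\supseteq K\mathcal X_0$ be a polytope with zero in its interior.

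**Corollary 1.** *Let $\ell\ge0$ be convex on $\mathbb R^{p+m}$ and attain its minimum on every affine subspace. Let $\mathcal X=\kappa\mathcal X_0$ and $\mathcal U=\kappa\mathcal U_0$. For all sufficiently large $\kappa$, Assumption 1 holds, $\pi^*$ attains $J^*$, and*

$$J^*=\begin{cases}J_{\rm pre}&\text{if the error drives an uncontrollable mode,}\\ J_{\rm ss}&\text{otherwise.}\end{cases}$$

*If $(A,B)$ is controllable, the hypotheses of Theorems 2 and 3(b) also hold for some $N_0$.*

*Proof.* Under $u=Kx$, the gauge $|\cdot|_0$ of $\mathcal X_0$ satisfies $|x_{n+1}|_0\le\rho|x_n|_0+c$, with $c$ independent of $\kappa$. For large $\kappa$ this gives Assumption 1. It also shows that all states of $\mathcal X$ are brought, within a common time $N_1$, into a bounded invariant set $\mathcal B$ independent of $\kappa$. The set $\mathcal Z$ contains a ball about zero whose radius tends to infinity with $\kappa$. So the interior condition holds, and Theorem 3(c,d) settles the first case.

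For each vertex of $\mathcal W$, minimize $\ell$ over its unconstrained steady states, which exist because $\mathbb I-A-BK$ is invertible. Convex combinations of these minimizers give every $w\in\mathcal W$ a steady state $z(w)$ with cost at most $J_{\rm ss}$. These points lie in a fixed bounded set, and thus in $\mathcal Z$ for large $\kappa$.

Suppose $(A,B)$ is controllable. For a known disturbance sequence, any state of $\mathcal B$ can be steered in $p$ steps to $x_0$ or to the state of any $z(w)$. The states and inputs needed are bounded independently of $\kappa$. These targets therefore lie in $\Omega$ for $N_0=N_1+p$, and Theorems 2 and 3(a,b) apply.

Finally, suppose only that $\Pi\mathcal W$ is a point $\bar w$. The affine subspace $\mathcal A=\{x:\Pi x=(\mathbb I-\bar A)^{-1}\bar w\}$ is invariant, contains the state of every steady state, and attracts every trajectory. The steering argument works within $\mathcal A$. So the proof of (4), with the initial states in the definition of $\Omega$ restricted to $\mathcal X\cap\mathcal A$, gives (4) on that set. By continuity and compactness,

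$$\limsup_nV_N^g(x_n)\le N_0\bar\ell+NJ_{\rm ss}.$$

Apply (3) with large $t$, and then Theorem 3(a). ∎

*Remark 1.* Wide constraints limit the amplitude of $g$ relative to $\mathcal X$ and $\mathcal U$, and they place no limit on its slope. The steady state used in (4) may therefore be unstable and locally unstabilizable. The next section determines the consequences.

## 5 Offset-Free Regulation

This section concerns driving the output $y_n=Cx_n+Du_n$ to zero. Assumption 1 is not required. We assume throughout that zero lies in the relative interior of $\mathcal W$.

Let $E$ be the orthogonal projector onto $\mathcal E=\operatorname{span}\mathcal W$, and put

$$P(\lambda)=\begin{bmatrix}\lambda\mathbb I-A&-B\\ C&D\end{bmatrix}.$$

Consider two conditions on the nominal model.

**(S)** The equation $P(1)G=\begin{bmatrix}E\\0\end{bmatrix}$ has a real matrix solution.

**(F)** The equation $P(\lambda)G(\lambda)=\begin{bmatrix}E\\0\end{bmatrix}$ has a proper real rational solution with all poles in $|\lambda|<1$.

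Condition (S) is the regulator equation for constant disturbances [18]. Condition (F) is decoupling of a measured disturbance with stability [19]. Setting $\lambda=1$ shows that (F) implies (S).

### 5.1 Achievable Regulation

**Theorem 4.** *Let $(A,B)$ be controllable. There is $R$, depending on $A,B,C,D,\mathcal W,x_0$, such that the following hold whenever $\mathcal X$ and $\mathcal U$ contain the balls of radius $R$ about zero.*

*(a) Under (F), one safe controller achieves $y_n\to0$ for every $g\in\mathcal G$. For Lipschitz $g$, it achieves $\sum_{n<T}\|y_n\|=O(T^{1-1/(p+m)})$.*

*(b) Under (S), one safe controller achieves $\sum_{n<T}\|y_n\|=o(T)$ for every $g\in\mathcal G$, and $O(T/\log T)$ for Lipschitz $g$. Moreover, every $g\in\mathcal G$ has a trajectory from $x_0$ within the constraints whose output is eventually zero.*

*Proof.* (a) Choose $K$ with $A_K=A+BK$ Schur stable. Split $G$ into state and input parts $G_x,G_u$, and put $Q=G_u-KG_x=\sum_{j\ge0}Q_j\lambda^{-j}$. The coefficients are absolutely summable, and

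$$(C+DK)(\lambda\mathbb I-A_K)^{-1}(BQ+E)+DQ=0. \tag{5}$$

Set $\hat w_0=0$ and use

$$u_n=Kx_n+\sum_{j=0}^nQ_j\hat w_{n-j},\qquad \hat w_n=\mathcal O_n(x_n,u_n)\quad(n\ge1).$$

These equations ask for a fixed point $\hat w_n$ of a continuous map of $\mathcal W$ into itself. One exists by Brouwer's theorem, and we take the lexicographically least. Since $\hat w_n$ and $g(z_n)$ lie in $\mathcal W$, states and inputs have a bound independent of $g$ and of the constraints. The controller is therefore safe for large $R$.

By (5), the contribution of $\hat w$ to the output cancels. What remains is

$$y_n=(C+DK)\Big(A_K^nx_0+\sum_{j<n}A_K^{n-1-j}\big(g(z_j)-\hat w_j\big)\Big).$$

By the packing bound, $d_j(z_j)>r$ for at most $cr^{-(p+m)}$ indices $j$. Hence $d_j(z_j)\to0$ and $\sum_{1\le j<T}d_j(z_j)=O(T^{1-1/(p+m)})$. Lemma 2 gives both claims.

(b) Run $\pi^*$ with $\ell=\|y\|$ inside the sets $\kappa\mathcal X_0,\kappa\mathcal U_0$ of Corollary 1, and take $R$ large enough to contain them. Under (S), $J_{\rm ss}=0$ for large $\kappa$. The claims follow from Theorem 3(b) and the trajectory constructed for (4). ∎

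### 5.2 Construction of a Hard Plant

When (F) fails, we construct a plant with an unstable mode that the input cannot influence while the output stays small. The first step is algebraic.

**Lemma 4.** *If (F) fails, there is $e\in\mathcal E$ with the following property. For every $\varepsilon>0$ there are $\lambda\in\mathbb C$ with $|\lambda|>1$ and rows $\xi,\eta$ such that $\xi e=1$ and the row $\Delta=[\xi\ \eta]P(\lambda)$ is real with norm below $\varepsilon$. If $\lambda$ is real, so are $\xi$ and $\eta$.*

*Proof.* Choose $e\in\mathcal E$ for which $P(\lambda)G(\lambda)=(e,0)$ has no proper stable solution. By Kronecker's theorem [20], there are real invertible matrices $S_1,S_2$ such that $S_1P(\lambda)S_2$ is block diagonal. Each block is one of the following: a $j\times(j+1)$ pencil $\lambda[\mathbb I\ 0]-[0\ \mathbb I]$ with $j\ge0$, its transpose, a pencil $\lambda\Lambda-\mathbb I$ with $\Lambda$ nilpotent, or a pencil $\lambda\mathbb I-\Lambda$.

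Some block equation $P_0(\lambda)G_0(\lambda)=b$ has no proper stable solution, where $b$ is the corresponding part of $S_1(e,0)$. It suffices to find $|\lambda|>1$ and a row $\psi$ such that $\psi b\ne0$ and $\psi P_0(\lambda)/(\psi b)$ is real and arbitrarily small. We then pad $\psi/(\psi b)$ with zeros and multiply by $S_1$.

The block is not of the first type, since setting the last unknown to zero and substituting backward gives a polynomial solution in $1/\lambda$.

For the second type, $\psi=(1,\lambda,\dots,\lambda^j)$ annihilates the block. Since $b\neq0$, we have $\psi b\ne0$ for large real $\lambda$.

For the third type, $P_0(\lambda)^{-1}b$ is a nonconstant polynomial. Take a row $\psi$ of $P_0(\lambda)^{-1}$ for which $\psi b$ is nonconstant, and let $\lambda\to+\infty$.

For the fourth type, $(\Lambda,b)$ has a controllable eigenvalue of modulus at least one. By pole placement on its reachable subspace, there is an arbitrarily small real row $F$ such that $\Lambda+bF$ has an eigenvalue $\lambda$ with $|\lambda|>1$ that is not an eigenvalue of $\Lambda$. A left eigenvector $\psi$, real if $\lambda$ is real, satisfies $\psi(\lambda\mathbb I-\Lambda)=(\psi b)F$. This forces $\psi b\ne0$, and the required ratio is $F$. ∎

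Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$.

**Lemma 5.** *Suppose (F) fails. There are $e\in\mathcal E$, a real row $h$ with $he=1$, a real $\mu$ with $|\mu|>1$, a smooth function $\gamma$, a quadratic form $\varphi\ge0$, constants $\alpha,\delta>0$ and an integer $n_0\ge0$ with the following property. For every continuous $f$ with $|f|\le\alpha$, the map $g=(\gamma+f)e$ belongs to $\mathcal G$. Each of its infinite trajectories in $\mathcal X\times\mathcal U$ satisfies:*

*(i) if $\varphi(z_n)\le2$, then $hx_{n+1}=\mu hx_n+f(z_n)$;*

*(ii) if $\varphi(z_n)>1$, then $\|y_j\|>\delta$ for some $j\in[n,n+n_0]$.*

*Proof.* Take $e$ from Lemma 4, and $a>0$ with $[-4a,4a]e\subseteq\mathcal W$. Choose $\varepsilon$ so that $|\Delta z|\le a$ on $\mathcal X\times\mathcal U$. Let $\operatorname{sat}$ be a smooth function, bounded in absolute value by $a$, that is the identity near zero. We will take $\gamma(z)=\Delta z+\gamma_1(z)$ with $|\gamma_1|\le2a$, and $\alpha\le a$. Then $g\in\mathcal G$, and $\zeta=\xi x$ obeys

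$$\zeta_{n+1}=\lambda\zeta_n+\eta y_n+\gamma_1(z_n)+f(z_n). \tag{6}$$

If $\lambda$ is real, take $\gamma_1=-\operatorname{sat}(\eta y)$, $h=\xi$, $\mu=\lambda$, $\varphi=\|y\|^2/\delta^2$ and $n_0=0$. Both properties hold for small $\delta$.

If $\lambda$ is not real, we deform it into a real eigenvalue near $\zeta=0$. Identify $\mathbb C$ with $\mathbb R^2$. Multiplication by $\lambda$ is then a matrix $\Lambda$, the number $1$ is a vector $b$, and $(\Lambda,b)$ is controllable. Join $\lambda_0=2$ to $\lambda_1=\lambda$ by a smooth path $\lambda_t$ outside the closed unit disk. Pole placement gives rows $F_t$, smooth in $t$ and with $F_1=0$, such that $\Lambda_t=\Lambda+bF_t$ has eigenvalues $\lambda_t,\bar\lambda_t$. By compactness there is $j_0$ with $\|\Lambda_t^{-j_0}\|\le1/4$ for all $t\in[0,1]$.

Choose $r_1>0$ with $\|F_t\|r_1\le a$ for all $t$. For $\tau>0$, define

$$t(\zeta)=\chi\big(1+\tau\log(\|\zeta\|/r_1)\big),\qquad \Phi(\zeta)=\Lambda_{t(\zeta)}\zeta,\qquad r_0=r_1\exp(-1/\tau),$$

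with $t(0)=0$. Thus $t(\zeta)=0$ for $\|\zeta\|\le r_0$ and $t(\zeta)=1$ for $\|\zeta\|\ge r_1$, and $\Phi$ is smooth and globally Lipschitz. One application of $\Phi$ changes $\log\|\zeta\|$ by an amount bounded independently of $\tau$, so it changes $t(\zeta)$ by $O(\tau)$. We can therefore fix $\tau$ so small that

$$\|\Phi^{j_0}(\zeta)\|\ge3\|\zeta\|\quad\text{for all }\zeta. \tag{7}$$

Let $\psi\Lambda_0=2\psi$. Controllability allows the normalization $\psi b=1$. Set

$$\gamma_1=F_{t(\zeta)}\zeta-\operatorname{sat}(\psi\eta y),\qquad h=\psi\xi,\qquad\mu=2,\qquad\varphi=\frac{\|y\|^2}{2\delta^2}+\frac{2\|\zeta\|^2}{r_0^2}.$$

For small $\delta$ and $\|y_n\|\le2\delta$, equation (6) becomes

$$\zeta_{n+1}=\Phi(\zeta_n)+(\mathbb I-b\psi)\eta y_n+bf(z_n). \tag{8}$$

If $\varphi(z_n)\le2$, then $\|y_n\|\le2\delta$ and $\|\zeta_n\|\le r_0$. Multiplying (8) by $\psi$ gives (i).

If $\varphi(z_n)>1$ and $\|y_n\|\le\delta$, then $\|\zeta_n\|>r_0/2$. For sufficiently small $\alpha$ and $\delta$, (7), (8) and the Lipschitz property show that $j_0$ consecutive steps with $\|y\|\le\delta$ give

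$$\|\zeta_{n+j_0}\|\ge3\|\zeta_n\|-r_0/2\ge2\|\zeta_n\|.$$

Since $\zeta$ is bounded on $\mathcal X$, only a bounded number of consecutive doublings is possible. This proves (ii). ∎

### 5.3 Unavoidable Bursting

To keep the output of this plant small for a long time, a controller must place the unstable mode very accurately. We show that one step near time $n$ can gain only $O(\log n)$ bits of accuracy. The accounting resembles that of data-rate theorems [21], although there is no communication channel here.

Let $\mathcal N_\delta(T)$ be the number of times $n<T$ with $\|y_n\|>\delta$.

**Theorem 5.** *Let $\mathcal X,\mathcal U$ be any polytopes, and let zero lie in the relative interior of $\mathcal W$.*

*(a) If (F) fails, there are $\delta,c_*,L>0$ and a probability distribution on continuously differentiable, $L$-Lipschitz members of $\mathcal G$ such that every safe controller satisfies, almost surely,*

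$$\liminf_{T\to\infty}\frac{\log T}{T}\,\mathcal N_\delta(T)\ge c_*.$$

*(b) If (S) fails, there are $\delta,c_*>0$ and a constant $g\in\mathcal G$ such that every safe controller satisfies $\liminf_T\mathcal N_\delta(T)/T\ge c_*$.*

*Proof.* For (b), there are real rows $\xi,\eta$ and $w\in\mathcal W$ with $[\xi\ \eta]P(1)=0$ and $\xi w\ne0$. For $g\equiv w$ we have $\xi x_{n+1}=\xi x_n+\eta y_n+\xi w$. The averages of $\eta y_n$ therefore converge to $-\xi w$. Since $y_n$ is uniformly bounded, the claim follows.

The proof of (a) uses Lemma 5 and has four steps.

*Step 1: the random plant.* Let $d=p+m$. Choose a smooth $\beta:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Let the $\theta_{k,\nu}$ be independent and uniform on $[-1,1]$, and put

$$f_1(z)=\alpha_1\sum_{k\ge1}\frac{2^{-k}}{k^2}\,\chi\big(2^k(\varphi(z)-1)\big)\sum_{\nu\in\mathbb Z^d}\theta_{k,\nu}\,\beta(2^kz-\nu).$$

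At any point, at most $2^d$ bumps of each scale are nonzero. So the $k$th term has $C^1$ norm $O(k^{-2})$ on bounded sets, and $f_1$ is continuously differentiable with a deterministic Lipschitz bound on $\mathcal X\times\mathcal U$. Since $\chi(t)\le ct_+$, a small $\alpha_1>0$ gives

$$|f_1|\le\min\{\alpha/2,\ (\varphi-1)_+\}. \tag{9}$$

Choose $s^*\ne hx_0$ with $|(1-\mu)s^*|\le\alpha/2$, and use $f=f_1+(1-\mu)s^*$ in Lemma 5. Fix a safe controller. Put $s_n=hx_n-s^*$ and $\bar s=\max_{x\in\mathcal X}|hx-s^*|$. Then

$$s_{n+1}=\mu s_n+f_1(z_n)\quad\text{whenever }\varphi(z_n)\le2. \tag{10}$$

*Step 2: separation from the past.* Define the 1-Lipschitz function

$$\rho_n(s)=\min\Big\{(1-|\mu|^{-1})|s|,\ \inf_{j<n,\ i\ge0}|s-\mu^{-i}s_j|\Big\},$$

and let $\sigma_n=\rho_n(s_n)$. We have $\sigma_0>0$, $\sigma_n\le\bar s$, and

$$\rho_{n+1}(\mu s_n)\ge|\mu|\sigma_n. \tag{11}$$

For the first term and the terms with $j<n$, this follows by factoring out $\mu$. For $j=n$, it follows from $|\mu-\mu^{-i}|\ge|\mu|-1$.

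Let $0<\varepsilon\le\bar s$. For each $j$, at most $c(1+\log(\bar s/\varepsilon))$ of the points $\mu^{-i}s_j$ lie outside $[-\varepsilon,\varepsilon]$. The Lebesgue measure of a sublevel set therefore satisfies

$$\operatorname{Leb}\{s:\rho_{n+1}(s)\le\varepsilon\}\le c(n+1)\,\varepsilon\,\big(1+\log(\bar s/\varepsilon)\big). \tag{12}$$

*Step 3: the effect of one input.* Suppose $\sigma_n>0$, and put $H_n=1+\log(\bar s/\sigma_n)\ge1$. There are three cases.

If $\varphi(z_n)\le1$, then (9)–(11) give $\sigma_{n+1}\ge|\mu|\sigma_n$.

If $1<\varphi(z_n)\le1+\min\{1,\sigma_n/2\}$, the same relations give $\sigma_{n+1}\ge\sigma_n/2$.

In the remaining case, we find a random coefficient that the controller has not yet encountered. Fix a positive constant

$$c_0<\min\{1/2,\ 1/\bar s,\ 1/(2\sqrt d\,\|h\|)\}.$$

Let $k\ge1$ be least with $2^{-k}\le c_0\sigma_n$, and let $\nu$ be the lexicographically first lattice point nearest to $2^kz_n$. Both the cutoff and the bump multiplying $\theta_{k,\nu}$ equal one at $z_n$. The bump vanishes at every earlier $z_j$, because

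$$\|z_n-z_j\|\ge\sigma_n/\|h\|>2\sqrt d\,2^{-k}.$$

Consequently, changing $\theta_{k,\nu}$ alone changes none of $z_0,\dots,z_n$, and does not change which pair $(k,\nu)$ is selected. The event that this case occurs with a given pair thus depends only on the other coefficients. Conditionally on them, $s_{n+1}$ is uniform on an interval of length

$$2\alpha_12^{-k}k^{-2}\ge\sigma_n/(cH_n^2).$$

By (12), $\sigma_{n+1}>0$ almost surely. Moreover, with $\tau_n=((n+2)H_n)^{-4}$, the conditional probability that $\sigma_{n+1}\le\tau_n\sigma_n$ is at most

$$c(n+1)\tau_nH_n^2\big(H_n+\log(1/\tau_n)\big)\le c'(n+2)^{-2},$$

where $c'$ is deterministic. The events for different pairs are disjoint. So the same bound holds for the probability that the third case occurs and $\sigma_{n+1}\le\tau_n\sigma_n$.

*Step 4: counting.* By the Borel–Cantelli lemma, almost surely all $H_n$ are finite and, for all large $n$,

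$$H_{n+1}-H_n\le\begin{cases}-\log|\mu|&\text{if }\varphi(z_n)\le1,\\ 4\log\big((n+2)H_n\big)&\text{if }\varphi(z_n)>1.\end{cases}$$

Induction gives $H_n=O(n^2)$, so the second bound is eventually at most $13\log n$. Let $m_T$ count the times $n<T$ with $\varphi(z_n)>1$. Then

$$1\le H_T\le O(1)-(T-m_T)\log|\mu|+13\,m_T\log T,$$

and hence $\liminf_T m_T\log T/T\ge(\log|\mu|)/13$. Lemma 5(ii) gives $m_T\le(n_0+1)\,\mathcal N_\delta(T+n_0)$. The claim follows with $c_*=\log|\mu|/(13(n_0+1))$. ∎

*Remark 2.* Since $\delta\,\mathcal N_\delta(T)\le\sum_{n<T}\|y_n\|$, Theorems 4 and 5 prove the table in the introduction. In the middle regime, knowledge of $g$ makes the total output error finite. The regret for not knowing a Lipschitz $g$ therefore has worst-case order $T/\log T$. No safe controller achieves $O(T^a)$ with $a<1$ on all such plants, although every measurement is exact.

*Remark 3.* The distribution in Theorem 5(a) does not depend on the controller. By Fubini's theorem, randomizing among safe controllers does not help.

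## 6 Examples

The first example evaluates the two worst-case costs. The second interprets condition (F) for full-dimensional uncertainty.

### 6.1 Example: Cost of an Uncontrollable State

Take

$$x_{n+1}=-x_n/2+u_n+g(x_n,u_n),\qquad\mathcal W=[-1,1],\qquad\ell=x^2+u^2,$$

with wide constraints. An arbitrary disturbance can force $|x_{n+1}|\ge1$ at every step, so the robust cost is at least $1$. The steady-state equation is $3x/2-u=w$, and Corollary 1 gives $J^*=4/13$.

Now append a measured state $x'_{n+1}=g'(x_n,x'_n,u_n)$ with $|g'|\le\varepsilon$. It carries no cost, but $g$ may depend on it. For every $\varepsilon>0$, Corollary 1 gives $J^*=J_{\rm pre}=4/5$.

To verify this value, write the periodic path equations as $Sx-u=\mathbf w$, where $S$ is the cyclic shift plus $\frac12\mathbb I$. The singular values of $S$ are at least $1/2$, so the least-norm solution costs at most $\frac45\|\mathbf w\|^2$. Its entries are bounded uniformly in the period, because $SS^\top+\mathbb I$ is uniformly diagonally dominant. Conversely, take $w_n=(-1)^n$. Any limiting averages $\bar x,\bar u$ of $(-1)^nx_n,(-1)^nu_n$ satisfy $-\bar x/2-\bar u=1$, and so $\bar x^2+\bar u^2\ge4/5$.

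### 6.2 Example: Box Uncertainty

Let $\mathcal W$ be a box with zero in its interior, $D=0$, and $C$ of full row rank. Then $E=\mathbb I$, and (S) says that $P(1)$ has full row rank.

Condition (F) is much stronger. Expanding it at infinity gives $CBG_u(\infty)=-C$, so $CB$ must have full row rank. Multiplying it by a left null vector shows that $P(\lambda)$ must have full row rank for all $|\lambda|\ge1$. Guaranteed convergence thus requires a minimum-phase nominal model of relative degree one, however small the box is.

For instance, the delay chain

$$y_{n+1}=v_n+g_1(z_n),\qquad v_{n+1}=u_n+g_2(z_n)$$

satisfies (S) but not (F). The mechanism can be seen by taking $g_2=0$ and $g_1=\operatorname{sat}(y/\varepsilon)-\varepsilon u$, with $\varepsilon$ and the saturation level small. While $y$ is near zero, the quantity $y+\varepsilon v$ is multiplied by $1/\varepsilon$ at every step, whatever the input.

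## 7 Conclusion

For noise-free systems with measured state and wide constraints, the information that LBMPC uses to certify safety also determines what learning can guarantee. With a controllable nominal model, arbitrary continuous modeling error costs no more on average than the worst constant disturbance. Convergence of the output requires the stronger feedforward decoupling condition. If only the steady-state condition holds, the optimal worst-case frequency of bursts on Lipschitz plants has order $1/\log T$.

The controllers here establish what is possible. They store all data and solve nonconvex or fixed-point problems exactly, and no computational efficiency is claimed. We have not treated noise. We have also not determined $J^*$ under tight constraints, where the bounds of Theorem 3 need not meet, or the optimal burst frequency for plants smoother than $C^1$.
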